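# Non-Lattice Erratic Extremism Causes Sharp Consensus

Claude

*Autonomous unpublished manuscript*

### (a cube-root law and a universal limit on the line, for light-tailed steps with a bounded density)

## Abstract

In the erratic extremist model of Rabinovich and Bruckstein, $N$ agents hold real-valued opinions and only the two extreme agents move. They make unit steps biased toward the others, and the society gathers into a wandering cluster one step wide. We show that this width is a lattice effect. We allow any step distribution with a positive mean and a finite exponential moment. We prove that the long-run expected mean distance of the agents from their centroid tends to zero as $N\to\infty$, for all initial positions, if and only if the distribution is non-lattice.

When the steps also have a bounded density, we determine the limiting behavior. The consensus has width of order $N^{-1/3}$, although the step distribution is fixed, and it evolves on the time scale $N^{4/3}$. After an initial transient, the rescaled opinion distribution converges to a random process that is the same for all such step distributions. The mean of this process is a Brownian motion, whose past determines the entire distribution. The limiting opinion profile is unimodal, and its expected absolute moments are finite exactly below order three.

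## 1 Introduction

Mathematical models of opinion formation try to explain how agreement arises, how complete it becomes, and how the common opinion then changes. In the averaging models of DeGroot (1974) and Hegselmann and Krause (2002), agents make ever smaller adjustments as they approach one another. Agreement, where it is reached, becomes perfect, and the society comes to rest.

Rabinovich and Bruckstein (2021) proposed a mechanism under which the society keeps moving. Moderate agents hold their opinions, while each of the two extremists takes a unit step, inward with probability $1-\varepsilon>1/2$ and outward otherwise. They proved that the moderates gather into an interval of length one and that the centroid performs a random walk with steps of order $1/N$. Agreement is thus only as precise as a single change of mind. One might take this to be the price of a consensus that can move.

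Related particle systems suggest the same. Flocks with rank-dependent or position-dependent jump rates keep moving, and their large-population limits are deterministic travelling waves whose width does not shrink with $N$ (Balázs, Rácz and Tóth, 2014; Stolyar, 2023; Banerjee, Budhiraja and Imon, 2024). Branching systems with selection at both ends also have deterministic limits (Mercer, 2025). In another family of models, points selected by rank or by extremeness are replaced by samples from a fixed distribution (Grinfeld, Knight and Wade, 2012). When the point farthest from the centroid is the one replaced, the others can collapse to a single location, but they then remain there (Grinfeld, Volkov and Wade, 2015; Kennerberg and Volkov, 2018).

We show that erratic extremists can produce a consensus that is both moving and asymptotically perfect. Unit steps conserve the fractional part of every opinion, and a conservation law of this kind is the only obstruction. Without it, returning extremists land arbitrarily close to the center and are trapped there.

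For steps with a density, a rough calculation predicts where the collapse stops. A central window of width $w$ receives agents at a rate of order $w$, so it can absorb the population in about $N/w$ steps. Meanwhile the centroid moves by about $\sqrt{N/w}\,/N$. The two lengths agree when

$$w\approx N^{-1/3},\qquad N/w\approx N^{4/3}.$$

We prove this prediction and identify the full scaling limit. The main difficulty is to exclude a society that stays wide by swaying internally while its centroid hardly moves. A deterministic inequality (Lemma 5) does this, and its iteration over scales gives enough regularity to characterize the limit. To our knowledge, the dichotomy, the exponents and the limit process are new.

Several tools come from earlier work. Describing a measure by one reflection problem for each level is an idea from priority queues (Atar, Biswas, Kaspi and Ramanan, 2018). Our uniqueness proof adapts the monotonicity argument for reflection in convex sets (Moreau, 1977; Tanaka, 1979). The motion of an extremist is analyzed through the switching random walk of Kemperman (1974), whose stationary law was found by Borovkov (1981).

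Section 2 describes the model and states the results. Section 3 collects the facts we need about switching walks. Section 4 develops the deterministic theory, and Section 5 applies it to the agents. Section 6 lists some open questions.

## 2 Model Description

At each integer time $t\ge0$, label the positions of the $N\ge4$ agents in increasing order, $x_1(t)\le\dots\le x_N(t)$. The initial positions are arbitrary and deterministic. Let $\xi_t,\xi'_t$ be independent copies of a real random variable $\xi$. Throughout the paper we assume

$$\mu=\mathbb E\xi>0,\qquad \mathbb Ee^{\lambda_0|\xi|}<\infty\ \text{ for some }\lambda_0>0. \tag{1}$$

> **Agent decision rule.**
> 1. The leftmost agent jumps to $x_1(t)+\xi_t$.
> 2. The rightmost agent jumps to $x_N(t)-\xi'_t$.
> 3. The other $n=N-2$ agents, called the *core*, do not move.

In case of ties, one agent moves at each end. The original model has $\xi=1$ with probability $1-\varepsilon$ and $\xi=-1$ otherwise. The centroid, the total span and the *width of the consensus* are

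$$\bar x(t)=\frac1N\sum_i x_i(t),\qquad D(t)=x_N(t)-x_1(t),\qquad d_N(t)=\frac1N\sum_i|x_i(t)-\bar x(t)|.$$

The centroid is a random walk with increments $(\xi_t-\xi'_t)/N$. We call $\xi$ *lattice* if $\xi\in h\mathbb Z$ almost surely for some $h>0$.

**Theorem 1.** *Assume (1).*

*(a) If $\xi$ is non-lattice, then $\lim_{N\to\infty}\limsup_{t\to\infty}\mathbb E\,d_N(t)=0$ for all initial positions.*

*(b) If $\xi\in h\mathbb Z$ and $x_i(0)=ih/N$, then $d_N(t)\ge h/8$ for all $N$ and $t$.*

To describe the scaling limit we need two conventions. A *distribution function* is a non-decreasing function with limits $0$ and $1$; no one-sided continuity is imposed. A continuous path $\phi$ in $[0,1]$ is a *reflection* of a continuous path $z$ if $\phi-z$ is non-increasing on every time interval where $\phi>0$, and non-decreasing on every time interval where $\phi<1$. This is the usual two-sided Skorokhod reflection.

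**Definition.** A family $(F_t)$ of distribution functions is an *ideal flow with mean $B$* if $F_t$ has finite mean $B(t)$ for every $t$, and there is a continuous function $W$ such that, for every $x$,

$$t\mapsto F_t(x)\quad\text{is a reflection of}\quad t\mapsto xt-W(t).$$

In words, mass is deposited uniformly on the line and trimmed from the two ends so that the total remains one. The unknown function $W$ divides the trimming between the ends so that the mean follows $B$.

**Theorem 2.** *Let $B$ be a standard two-sided Brownian motion with $B(0)=0$. Almost surely there is exactly one ideal flow $(F_t)_{t\in\mathbb R}$ with mean $B$. Let $\nu_t$ be the law $F_t$ translated to have mean zero.*

*(a) The profile $\nu_t$ is a fixed measurable function of the past increments $(B(t+r)-B(t))_{r\le0}$. It is stationary in $t$ and is not deterministic.*

*(b) Each $F_t$ has a bounded unimodal density. The density at $x$ equals the time elapsed since $F_\cdot(x)$ last took a value in $\{0,1\}$.*

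*(c) For $p>0$, we have $\mathbb E\int|y|^p\,d\nu_0<\infty$ if and only if $p<3$.*

The step distribution will enter only through the units of length and time. Let $S_m$ be a random walk from $0$ with steps distributed as $\xi$, and put

$$\sigma^2=\operatorname{Var}\xi,\qquad q=\mathbb P(S_m>0\text{ for all }m\ge1),\qquad \kappa=\frac{q^2}{\mu},$$

$$w=\Big(\frac{2\sigma^2}{\kappa N}\Big)^{1/3},\qquad T=\frac N{\kappa w}.$$

Given integer observation times $t_N$, define, with linear interpolation between steps,

$$B^N(t)=\frac{\bar x(t_N+tT)-\bar x(t_N)}{w},\qquad \widehat F^N_t(x)=\frac1N\#\{i:\ x_i(t_N+tT)\le \bar x(t_N)+wx\}.$$

**Theorem 3.** *Assume (1), and suppose that $\xi$ has a bounded density and that $t_N/(N^{4/3}+ND(0))\to\infty$. Then $(B^N,\widehat F^N)$ converges in distribution to the pair $(B,F)$ of Theorem 2. The topology is that of locally uniform convergence in time, with the $L^1$ distance between distribution functions. Moreover,*

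$$\mathbb E\,d_N(t_N)=(\beta+o(1))\Big(\frac{2\sigma^2\mu}{q^2N}\Big)^{1/3},$$

*where $\beta=\mathbb E\int|y|\,d\nu_0\in(0,\infty)$ does not depend on the step distribution.*

Theorem 3 covers Gaussian steps with positive mean. It also covers the original model with an arbitrarily small uniform error added to each step. For steps uniform on $[0,1]$, the expected width is asymptotic to $\beta(12N)^{-1/3}$.

Below, $c$ and $C$ denote positive constants that may change from line to line and never depend on $N$.

## 3 Some Basic Facts About Switching Random Walks

An extremist, seen from a point lying between the two extremes, follows the *switching walk*

$$X_{m+1}=\begin{cases}X_m+\xi_m,&X_m<0,\\ X_m-\xi_m,&X_m\ge0.\end{cases}$$

Let $P$ be its transition kernel. For a sufficiently large constant $L$,

$$\mathbb E_y|X_1|-|y|=-\mu+2\,\mathbb E(\xi-|y|)_+\le-\mu/2\qquad\text{when }|y|>L. \tag{2}$$

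Let $\tau_+$ be the first time that $S_m>0$, and let $H=S_{\tau_+}$ be the ladder height. We use three classical facts (Asmussen, 2003, Chapter VIII). Duality gives $\mathbb E\tau_+=1/q$. Wald's identity gives $\mathbb EH=\mu/q$. The Wiener–Hopf factorization shows that $\mathbb Ee^{i\theta H}=1$ implies $\mathbb Ee^{i\theta\xi}=1$, so $H$ is non-lattice whenever $\xi$ is.

### 3.1 The expected time to reach a small interval

**Lemma 1.** *Let $\xi$ be non-lattice and $\eta>0$. The expected time for the switching walk to reach $(-\eta,\eta)$ from $y$ is at most $C_\eta(1+|y|)$.*

*Proof.* Fix $a>0$ in the support of $H$. Since $H$ is non-lattice, the support contains some $b>0$ for which $b/a$ is either irrational or has reduced denominator greater than $2a/\eta$. Consider the map that subtracts $a$ from non-negative numbers and adds $b$ to negative ones. Its orbits enter $[-a,b)$, where it acts as rotation by $b$ modulo $a+b$. By the choice of $b$, there is an $m$ such that every orbit starting in $[-L,L]$ enters $(-\eta/2,\eta/2)$ within $m$ iterations.

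The walk can imitate each iteration by a ladder excursion whose height differs from $a$, or from $b$, by less than $\eta/(2m)$. Such an excursion occurs in a bounded number of steps with probability bounded below. The walk does not change sign before the last step of an excursion. Also, its sign agrees with that of the orbit until the orbit enters $(-\eta/2,\eta/2)$.

Hence, from any point of $[-L,L]$, the walk reaches $(-\eta,\eta)$ in bounded time with probability bounded below. By (2), it reaches $[-L,L]$ from $y$ in expected time at most $2|y|/\mu$. Repeated trials finish the proof. ∎

### 3.2 The stationary density at the origin

For the rest of this section, $\xi$ has a bounded density $f$. The switching walk then has the following invariant probability $\pi$ (Borovkov, 1981; see Vysotsky, 2024, Theorem 1 and Remark 1(c)). The law $\pi$ is symmetric, and under it $|X|$ is the sum of two independent variables. One has density $\mathbb P(H>y)/\mathbb EH$ on $y>0$. The other is distributed as $U=\sup_{m\ge0}(-S_m)$.

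**Lemma 2.** *For every interval $J\subset[-\rho,\rho]$, we have $2\pi(J)=\kappa|J|+O(\rho^2)$.*

*Proof.* The density of $|X|$ at $y>0$ is

$$\frac1{\mathbb EH}\int_{[0,y]}\mathbb P(H>y-u)\,\mathbb P(U\in du).$$

We have $\mathbb P(U=0)=q$. Since $U$ has the law of $(U-\xi)_+$ with $\xi$ independent of $U$, we have $\mathbb P(0<U\le y)\le\|f\|_\infty y$. Finally,

$$\mathbb P(H\le y)\le\sum_{m\ge1}\mathbb P(\tau_+\ge m)\|f\|_\infty y=\|f\|_\infty y/q.$$

The density is therefore $q/\mathbb EH+O(y)=\kappa+O(y)$. ∎

### 3.3 The Poisson equation

**Lemma 3.** *For every bounded interval $J$ there is a function $g$ such that, for all $y$,*

$$P(y,J)+Pg(y)-g(y)=\pi(J),\qquad |g(y)|\le C|J|(1+|y|).$$

*The constant $C$ does not depend on $J$.*

*Proof.* We use Theorem 2.3 of Glynn and Meyn (1996). Suppose a $\psi$-irreducible chain satisfies $PV\le V-1+C\mathbf 1_A$, where $V\ge0$ is finite and $A$ is petite. Then it has a unique invariant probability $\pi$. Moreover, for every measurable $h$ with $|h|\le1$, the equation $g-Pg=h-\pi(h)$ has a solution with $|g|\le C'(1+V)$, where $C'$ does not depend on $h$.

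We apply this with $V(y)=2|y|/\mu$, $A=[-L,L]$ and $h=P(\cdot,J)/(\|f\|_\infty|J|)$. The drift condition is (2). It remains to check irreducibility and that bounded sets are petite.

Choose $a>0$ in the support of $\xi$, and let $f_a$ be the restriction of $f$ to $(3a/4,5a/4)$. From any bounded set, a bounded number of steps in this range brings the walk into $(-3a/4,3a/4)$. From there the next such step crosses the origin, and the following one goes in the opposite direction. So the two-step displacement has density at least $\int f_a(u)f_a(u+\cdot)\,du$. This function is continuous and positive at $0$, hence bounded below on some $[-\delta,\delta]$ with $\delta<a/2$.

A bounded number of these double steps brings the walk into $[-\delta/2,\delta/2]$ with probability bounded below. One more spreads it over that interval. Thus, uniformly for $y$ in any bounded set, a finite sum $\sum_{1\le m\le m_0}P^m(y,\cdot)$ dominates a positive multiple of Lebesgue measure on $[-\delta/2,\delta/2]$. This gives both properties. ∎

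## 4 Analysis of the Trimming Process

This section is deterministic. We work with a class of evolutions that contains both the ideal flow and the core of the finite society.

A *flow* consists of distribution functions $F_t$ with finite means $M(t)$ and a function $Z(x,t)$, subject to two conditions. First, $t\mapsto F_t(x)$ is a reflection of $Z(x,\cdot)$ for every $x$. Second, the *deposit*

$$\Lambda(a,b;s,t)=[Z(b,t)-Z(b,s)]-[Z(a,t)-Z(a,s)]$$

is non-negative for $a<b$ and $s<t$. For an ideal flow the deposit is $(b-a)(t-s)$.

The mirror image $(1-F_t(-x),\,-Z(-x,t))$ of a flow is again a flow. So every statement about the right tail has a counterpart for the left tail. Note that $F_t(x)>0$ for $x>M(t)$ and $F_t(x)<1$ for $x<M(t)$. We write

$$e_t(R)=F_t(-R)+1-F_t(R).$$

**Lemma 4.** *Every flow has the following properties for $s<t$.*

*(a) For every $x$,*
$$F_t(x)\le\max\Big\{F_s(x)+Z(x,t)-Z(x,s),\ \sup_{s\le r\le t}[Z(x,t)-Z(x,r)]\Big\}.$$

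*(b) For $a<b$,*
$$F_t(b)-F_t(a)\le F_s(b)-F_s(a)+\Lambda(a,b;s,t).$$
*Equality holds if $F_r(a)>0$ and $F_r(b)<1$ for all $r\in(s,t)$.*

*(c) Suppose $F_r(-R)<1$ and $F_r(R)>0$ for all $r\in[s,t]$. Then, for $|x|\le R$, both $|Z(x,t)-Z(x,s)|$ and $|F_t(x)-F_s(x)|$ are at most $e_t(R)+\Lambda(-R,R;s,t)$.*

*Proof.* (a) Apply the definition of reflection from the last zero of $F_\cdot(x)$ in $[s,t]$, or from time $s$ if there is none.

(b) While $F(b)-F(a)>0$, we have $F(b)>0$ and $F(a)<1$, so $F(b)-F(a)$ increases by at most the deposit. Apply this from the last zero of $F(b)-F(a)$, or from time $s$. Under the additional hypothesis, both values lie in $(0,1)$ and follow the increments of $Z$ exactly.

(c) Since $F(-R)<1$, for $r\in[s,t]$ we have $Z(-R,t)-Z(-R,r)\le F_t(-R)$. Hence $Z(x,t)-Z(x,r)\le e_t(R)+\Lambda(-R,R;s,t)$. By (a), the same bound holds for $F_t(x)-F_s(x)$. The lower bounds follow by symmetry. ∎

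### 4.1 Building a tail moves the mean

In general, a distribution can spread while its mean stays fixed. The next lemma shows that a flow cannot spread into new territory in this way.

**Lemma 5.** *Suppose $F_s(p)=1$ and the oscillation of $M$ on $[s,t]$ is at most $\omega$. Then*

$$(p-M(t))\,(1-F_t(p))\le\omega.$$

*Proof.* Put $\theta=1-F_t(p)$ and assume $\theta>0$. Let $t'$ be the first time after $s$ at which $F(p)=1-\theta$. Let $s'$ be the last time before $t'$ at which $F(p)=1$. On $[s',t']$, the increments of $F(p)$ and $Z(p,\cdot)$ agree. Deposits are non-negative, so for $x\le p$ and $r\in[s',t']$,

$$Z(x,t')-Z(x,r)\le F_{t'}(p)-F_r(p)\le0.$$

For $r=s'$ the middle expression equals $-\theta$. Lemma 4(a) now gives

$$F_{t'}(x)\le\max\{F_{s'}(x)-\theta,\,0\}\le(1-\theta)F_{s'}(x)\qquad(x\le p).$$

For $x>p$ we have $F_{t'}(x)\le1=F_{s'}(x)$. Therefore

$$M(t')-M(s')=\int(F_{s'}-F_{t'})\,dx\ \ge\ \theta\int_{-\infty}^pF_{s'}\,dx=\theta\,(p-M(s')).$$

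It follows that $\theta(p-M(t))\le M(t')-(1-\theta)M(s')-\theta M(t)\le\omega$. ∎

### 4.2 The decay of the tails

Fix $\alpha\in(1/3,1/2)$ and put

$$\gamma=\frac{1+\alpha}{1-\alpha}\in(2,3),\qquad\text{so that}\quad(\gamma+1)\alpha=\gamma-1.$$

If a tail is light, the region beyond it was empty recently, since otherwise deposits would have accumulated. The mean has moved little since then, so by Lemma 5 that region is lighter still. We iterate this argument.

**Lemma 6.** *Let $K\ge1$ and $8K\le Y\le\infty$. Suppose a flow on $[t-1,t]$ satisfies $|M(r)-M(r')|\le K|r-r'|^\alpha$. Suppose also that*

$$|\Lambda(a,b;s,t)-(b-a)(t-s)|\le Y^{-3}$$

*for all $s\in[t-1,t]$ and all $a<b$ within distance $Y$ of $M(t)$. Then, for all $y>0$,*

$$\max\{1-F_t(M(t)+y),\ F_t(M(t)-y)\}\le\frac{(8K)^3}{y}\,\min(y,Y)^{1-\gamma}.$$

*Proof.* We may take $t=0$ and $M(0)=0$, and treat only the right tail. Put $y_j=2^{j+2}K$. We show by induction that $1-F_0(y_j)\le2^{-j\gamma}$ whenever $y_j\le Y$. This is trivial for $j=0$.

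Assume it holds for $j$, and that $y_{j+1}\le Y$. Put $u=3\cdot2^{-j\gamma}/y_j$, so that $u\le2^{-j(\gamma+1)}\le1$. Since $M\le K<y_j$, we have $F_r(y_j)>0$ on $[-1,0]$. If $F_r(y_{j+1})<1$ held throughout $[-u,0]$, Lemma 4(b) would give

$$1-F_0(y_j)\ge y_ju-Y^{-3}\ge2\cdot2^{-j\gamma},$$

contrary to the induction hypothesis. So $F_r(y_{j+1})=1$ for some $r\in[-u,0]$. Lemma 5 then yields

$$y\,(1-F_0(y))\le Ku^\alpha\le K2^{-j(\gamma-1)}\qquad\text{for all }y\ge y_{j+1}. \tag{3}$$

At $y=y_{j+1}$, this gives $1-F_0(y_{j+1})\le2^{-j\gamma-3}\le2^{-(j+1)\gamma}$, which completes the induction.

For $y<8K$ the claimed bound exceeds one. For $y\ge8K$, use (3) with the largest $j$ such that $y_{j+1}\le\min(y,Y)$. This $j$ satisfies $2^{-j}<16K/\min(y,Y)$, and $K(16K)^{\gamma-1}\le(8K)^3$. ∎

### 4.3 The mean determines the flow

Call a time interval *$u$-quiet* for a path $B$ if it has length $u$ and the oscillation of $B$ on it is at most $1/u$. Call $B$ *admissible* if it is locally $\alpha$-Hölder and has arbitrarily early $u$-quiet intervals for every integer $u\ge1$. Almost every two-sided Brownian path is admissible.

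A quiet interval makes an ideal flow collapse. Suppose $[s-u,s]$ is $u$-quiet for its mean $B$. Then $F_r(B(s)+2/u)>0$ throughout this interval, and the deposit between the levels $B(s)+2/u$ and $B(s)+4/u$ equals $2$. The total mass is one, so Lemma 4(b) forces

$$F_r(B(s)+4/u)=1\quad\text{for some }r\in[s-u,s]. \tag{4}$$

By Lemma 5, $1-F_s(B(s)+y)\le1/(uy)$ for $y\ge4/u$. Together with the mirror statement, this gives

$$\|F_s-\mathbf 1_{[B(s),\infty)}\|_2^2\le10/u. \tag{5}$$

**Proposition 7.** *Let $F$ and $F'$ be ideal flows on $(-\infty,t]$ with the same admissible mean. Then $F_t=F'_t$ almost everywhere.*

*Proof.* Put $\Delta_r=F_r-F'_r$. By (5), $\inf_{s<t}\|\Delta_s\|_2=0$. It is therefore enough to show that $\|\Delta_t\|_2\le\|\Delta_s\|_2$ for each fixed $s<t$.

Apply Lemma 6 with $Y=\infty$. For large $R$, both flows satisfy $e_r(R)\le CR^{-\gamma}$, uniformly in $r\in[s,t]$. Their means agree, so $\int\Delta_r\,dx=0$, and hence

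$$\Big|\int_{-R}^R\Delta_r\,dx\Big|\le CR^{1-\gamma}. \tag{6}$$

Divide $[s,t]$ into $O(R^{1+\gamma})$ intervals of length at most $R^{-1-\gamma}$. Fix one of them, $[r,r']$, and write $\delta$ for increments over it. By Lemma 4(c), for $|x|\le R$ the oscillations of $F,F',Z,Z'$ at level $x$ on this interval are at most $\omega=CR^{-\gamma}$.

At level $x$, put $k=\delta F-\delta Z$ and $k'=\delta F'-\delta Z'$. Both are at most $2\omega$ in absolute value. If $k>0$, then $F(x)$ visits $0$ during the interval, so $\Delta_r(x)\le\omega$. If $k<0$, then $F(x)$ visits $1$, so $\Delta_r(x)\ge-\omega$. In both cases $\Delta_rk\le2\omega^2$. In the same way, $-\Delta_rk'\le2\omega^2$.

The number $v=\delta Z-\delta Z'=\delta W'-\delta W$ does not depend on $x$, and $|v|\le2\omega$. Since $\delta\Delta=v+k-k'$ and $|\delta\Delta|\le2\omega$,

$$\Delta_{r'}^2-\Delta_r^2=2\Delta_r\,\delta\Delta+(\delta\Delta)^2\le2v\Delta_r+12\omega^2.$$

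By (6), the integral of the right side over $[-R,R]$ is $O(R^{1-2\gamma})$. Summing over the time intervals gives

$$\int_{-R}^R(\Delta_t^2-\Delta_s^2)\,dx\le CR^{2-\gamma}.$$

Since $\gamma>2$, letting $R\to\infty$ finishes the proof. ∎

### 4.4 Convergence of nearly ideal flows

From now on we set $Y=N^{1/100}$.

**Proposition 8.** *Let $B$ be admissible. Let $(F^N,Z^N)$ be flows with $Z^N(\cdot,0)=0$. Suppose that on each bounded time interval, for all large $N$, these flows are defined and satisfy the following.*

*(i) The means $M^N$ have bounded $\alpha$-Hölder seminorms and converge uniformly to $B$.*

*(ii) $|\Lambda^N(a,b;s,t)-(b-a)(t-s)|\le Y^{-3}$ whenever $-2Y\le a<b\le2Y$.*

*(iii) The law $F^N_t$ is supported within distance $N$ of its mean.*

*Then an ideal flow $F$ with mean $B$ exists on $\mathbb R$, and $\|F^N_t-F_t\|_1\to0$ locally uniformly in $t$.*

*Proof.* Fix a bounded time interval. By Lemma 6 and (iii), for each large $R$ and all sufficiently large $N$,

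$$e^N_t(R)\le CR^{-\gamma},\qquad\int_R^\infty e^N_t(y)\,dy\le CR^{1-\gamma}+CY^{1-\gamma}\log N, \tag{7}$$

uniformly in $t$. The last term tends to zero.

By Lemma 4(c), for $|x|\le R$ the increments of $Z^N(x,\cdot)$ and $F^N_\cdot(x)$ over a time $h$ are at most $CR^{-\gamma}+2Rh+o(1)$ in absolute value. So these sequences of paths are equicontinuous. Every subsequence thus has a further subsequence along which $-Z^N(0,\cdot)\to W$, and $F^N_\cdot(x)\to\widetilde F_\cdot(x)$ for all rational $x$, locally uniformly in time. By (ii), $Z^N(x,t)\to xt-W(t)$.

The definition of reflection is preserved under locally uniform limits, so $\widetilde F_\cdot(x)$ is a reflection of $xt-W(t)$. For real $x$, put

$$F_t(x)=\inf\{\widetilde F_t(x'):\ x'>x,\ x'\text{ rational}\}.$$

For $x'$ in a bounded set, the paths $\widetilde F_\cdot(x')$ share a local modulus of continuity. The infimum is therefore also a locally uniform limit, and $F_\cdot(x)$ is a reflection of $xt-W(t)$.

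Monotonicity in $x$ turns convergence at rational levels into convergence in $L^1[-R,R]$, locally uniformly in time. By (7), each $F_t$ is a distribution function with a finite mean, and the convergence holds in $L^1(\mathbb R)$. Hence $F_t$ has mean $B(t)$. By Proposition 7, all subsequential limits agree. ∎

## 5 Analysis of the Society of Agents

We say that an event holds *with overwhelming probability* if its complement has probability $O(N^{-k})$ for every $k$. We use the following consequence of the inequalities of Burkholder and Markov. If a martingale starts at zero and has $m$ increments whose moments of each order are bounded uniformly, then with overwhelming probability it stays within $\sqrt m\,Y$ of zero.

### 5.1 The total span

**Lemma 9.** *There are constants $\lambda,C_0,C>0$ such that, for all large $N$,*

$$\mathbb Ee^{\lambda D(t)/2}\le CN\qquad\text{whenever }t\ge C_0ND(0).$$

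*Proof.* Choose $\lambda\in(0,\lambda_0)$ with $\rho=\mathbb Ee^{-\lambda\xi}<1$. Put $y_i=x_i-\bar x$ and $V=\sum_i(e^{\lambda y_i}+e^{-\lambda y_i})$.

In one step, the coordinate $y_i$ of a core agent changes by $-(\xi_t-\xi'_t)/N$. Its two terms are thus multiplied in expectation by at most $1+C/N^2$.

The coordinate $y_1\le0$ increases by $(1-1/N)\xi_t+\xi'_t/N$. By convexity, $e^{-\lambda y_1}$ is multiplied in expectation by at most $\rho$, and the new value of $e^{\lambda y_1}$ has bounded expectation. The right extremist is symmetric.

Since $V\le N(e^{-\lambda y_1}+e^{\lambda y_N})$, for large $N$ we obtain

$$\mathbb EV(t+1)\le\Big(1+\frac C{N^2}-\frac{1-\rho}N\Big)\mathbb EV(t)+C\le\Big(1-\frac cN\Big)\mathbb EV(t)+C.$$

So $\mathbb EV(t)\le2Ne^{\lambda D(0)-ct/N}+CN$. Finally, $e^{\lambda D/2}\le V$. ∎

Call a time *late* if it is at least $C_0ND(0)$. During any polynomial number of late steps, $D\le Y$ with overwhelming probability.

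### 5.2 The core is a flow

Let $k_t(x)$ be the number of core agents in $(-\infty,x]$ at time $t$, and put

$$z_t(x)=\mathbf 1\{x_1(t)+\xi_t\le x\}+\mathbf 1\{x_N(t)-\xi'_t\le x\}-1.$$

The next core is obtained by adding the two landing points and deleting the minimum and the maximum. Therefore

$$k_{t+1}(x)=\min\{n,\ \max\{0,\ k_t(x)+z_t(x)\}\}.$$

Interpolate $F_t(x)=k_t(x)/n$ and $Z(x,t)=\sum_{r<t}z_r(x)/n$ linearly in time. Because $z_t(x)\in\{-1,0,1\}$, the result is exactly a flow. Between integer times, its deposit is the number of landings in $(a,b]$ divided by $n$.

Omitting the two extremists has little effect. At integer times, the distribution functions of the core and of all agents differ by $O(D/N)$ in $L^1$. Consequently,

$$|M(t)-\bar x(t)|+\Big|d_N(t)-\int|x-M(t)|\,dF_t\Big|\le CD(t)/N. \tag{8}$$

### 5.3 Lattice and non-lattice steps

*Proof of Theorem 1.* For (b), the positions modulo $h$ remain equally spaced on a circle of length $h$. Distance from a given point of this circle is a 1-Lipschitz function with mean $h/4$. Its average over the agents is therefore at least $h/4-h/(4N)\ge h/8$.

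For (a), fix $\eta>0$. Let $t_0$ be late, and put $t=t_0+\lfloor N^{3/2}\rfloor$ and $x_*=\bar x(t_0)$. With overwhelming probability, the following hold on $[t_0,t]$:

- $D\le Y$;
- both $\bar x$ and $M$ stay within $N^{-1/5}$ of $x_*$.

Let $h(y)$ be the expected hitting time in Lemma 1, and put $\Psi=\sum_ih(x_i-x_*-2\eta)\ge0$. As long as $x_1\le x_*+\eta$ and $x_N\ge x_*+3\eta$, both extremists make switching steps about $x_*+2\eta$ from outside the target interval. Each such time step decreases $\Psi$ by $2$ in conditional expectation.

By Lemmas 1 and 9, $\mathbb E\Psi(t_0)=O(N\log N)$. So, with probability $1-O(N^{-1/2}\log N)$, one of the two inequalities fails by time $t$. On the event above, the first cannot fail, because $x_1\le\bar x$. Hence $F_s(x_*+3\eta)=1$ for some $s\in[t_0,t]$.

Lemma 5 now gives $1-F_t(M(t)+y)\le2N^{-1/5}/y$ for $y\ge4\eta$. This tail vanishes for $y>Y$. Thus

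$$\int|x-M(t)|\,dF_t=2\int_0^\infty\big(1-F_t(M(t)+y)\big)\,dy\le8\eta+o(1).$$

The exceptional event contributes at most $O(YN^{-1/2}\log N)+\mathbb E[D(t);D(t)>Y]=o(1)$ to $\mathbb Ed_N(t)$. By (8), $\mathbb Ed_N(t)\le8\eta+o(1)$, uniformly over late $t_0$. Since $\eta$ is arbitrary, (a) follows. ∎

### 5.4 Where the extremists land

From now on $\xi$ has a bounded density, so $w\asymp N^{-1/3}$ and $T\asymp N^{4/3}$. Since $T$ is much larger than $N$, we can compute the landing rate near the center without knowing which agent moves when.

**Lemma 10.** *Fix $\ell>0$. Let $t_0$ be late and put $x_*=\bar x(t_0)$. With overwhelming probability, the following hold for all integers $t_0\le r\le r'\le t_0+\ell T$.*

*(a) $D(r)\le Y$ and $|\bar x(r)-x_*|\le wY$.*

*(b) For every interval $J\subset[-4wY,4wY]$, the number of landings in $x_*+J$ during steps $r,\dots,r'-1$ is*
$$\kappa|J|(r'-r)+O(N^{2/3}Y^3).$$

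*Proof.* Part (a) follows from Lemma 9 and the martingale bound, since $\sqrt T/N\asymp w$. We stop all martingales below at the first time (a) fails.

Call step $r$ *regular* if $x_1(r)<x_*<x_N(r)$. The centroid lies between the extremists, so at an irregular step one of them departs from $J_0=[x_*-wY,x_*+wY]$. Every such departure, except possibly an agent's first move after $t_0$, follows a landing of that agent in $J_0$. Each landing falls in $J_0$ with conditional probability at most $2\|f\|_\infty wY$. Hence, with overwhelming probability, the number of irregular steps is at most $N+O(TwY)=O(NY)$.

Fix an interval $J\subset[-5wY,5wY]$, and take $g$ from Lemma 3. Put

$$\Psi_r=\sum_ig(x_i(r)-x_*),\qquad\zeta_r=\#\{\text{landings in }x_*+J\text{ at step }r\}+\Psi_{r+1}-\Psi_r.$$

While (a) holds, each term of $\Psi_r$ is $O(wY^2)$. This has three consequences.

- We have $\Psi_r=O(N^{2/3}Y^2)$.
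- Only two terms of $\Psi$ change in a step, so the conditional moments of $\zeta_r$ of each order are bounded.
- The conditional mean of $\zeta_r$ is always $O(wY^2)$.

At a regular step, both extremists move according to $P$ relative to $x_*$. By Lemma 3, the conditional mean of $\zeta_r$ is then exactly $2\pi(J)$.

Now sum $\zeta$ over the steps $r,\dots,r'-1$. With overwhelming probability, the martingale part is $O(\sqrt T\,Y)$ and the irregular steps change the sum of conditional means by $O(NY\cdot wY^2)$. The number of landings is therefore

$$2\pi(J)(r'-r)+O(N^{2/3}Y^3).$$

By Lemma 2, replacing $2\pi(J)$ with $\kappa|J|$ costs $O(Tw^2Y^2)=O(N^{2/3}Y^2)$.

A union bound makes this estimate simultaneous for the $O(N^2)$ intervals with endpoints in $N^{-1}\mathbb Z$. Approximating any other interval from inside and outside adds an error $O(T/N)$. ∎

### 5.5 The scaling limit

*Proof of Theorem 3, and of existence in Theorem 2.* Rescale the core flow as in the definition of $\widehat F^N$, and normalize it so that $Z^N(\cdot,0)=0$. Call the result $(F^N,Z^N)$. By the assumption on $t_N$, every bounded interval of rescaled time eventually consists of late times.

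The walk $B^N$ has variance $2\sigma^2T/(Nw)^2=1$ per unit time. For independent, identically distributed centered steps with all moments finite, Donsker's theorem holds in the $\alpha$-Hölder norm for every $\alpha<1/2$ (Lamperti, 1962). By Skorokhod's representation theorem, we may couple the societies so that $B^N\to B$ almost surely in this norm on every bounded interval. The exceptional probabilities in Lemma 10 are summable. So, almost surely, its conclusions hold on each bounded interval for all large $N$.

We check the hypotheses of Proposition 8. By (8), $\sup|M^N-B^N|=O(N^{-2/3}Y)$ on bounded intervals. This difference is piecewise linear with mesh $1/T$. Its $\alpha$-Hölder seminorm is therefore $O(N^{-2/3}YT^\alpha)$. In this proof we take $\alpha=2/5$, for which this bound tends to zero. This gives (i).

Since $\kappa wT=N$, Lemma 10(b) gives

$$\Lambda^N(a,b;s,t)=(b-a)(t-s)+O(N^{-1/3}Y^3)\qquad(|a|,|b|\le2Y),$$

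which implies (ii). Lemma 10(a) gives (iii).

Proposition 8 now shows that the ideal flow $F$ with mean $B$ exists and that $F^N\to F$. Since $\|\widehat F^N_t-F^N_t\|_1=O(N^{-2/3}Y)$, we also have $\widehat F^N\to F$. By Proposition 7, the limit is determined by $B$. In particular, its law does not depend on $\xi$.

It remains to prove convergence of the expected width. We already know that $d_N(t_N)/w\to\int|y|\,d\nu_0$ almost surely. Let $K_N$ be one plus the $\alpha$-Hölder seminorm of $B^N$ on $[-1,0]$. By the Kolmogorov–Chentsov estimate, every moment of $K_N$ is bounded in $N$. So, with overwhelming probability, $8K_N\le Y$ and the conclusions of Lemma 10 hold on a window containing $[-1,0]$. On this event, Lemma 6 and (8) give

$$d_N(t_N)/w\le CK_N^3\,(1+Y^{1-\gamma}\log N)\le CK_N^3,$$

which is uniformly integrable. The complement contributes $o(1)$ to the expectation, by $d_N\le D$, Lemma 9 and the Cauchy–Schwarz inequality. Thus $\mathbb Ed_N(t_N)/w\to\beta<\infty$. Positivity of $\beta$ follows from Theorem 2(b), proved next. ∎

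### 5.6 The shape of the consensus

*Proof of the rest of Theorem 2.* We begin with (b). Almost surely, $B$ has arbitrarily early $1$-quiet intervals at arbitrarily high and arbitrarily low levels. By (4) and its mirror image, for every $x$ and $t$ the path $F_\cdot(x)$ visits both $0$ and $1$ before time $t$. Let $A_0(x)$ and $A_1(x)$ be the times elapsed since the last such visits. Then $A_0$ is non-decreasing in $x$ and $A_1$ is non-increasing. For $a<b$, Lemma 4(b) gives

$$\min\{A_0(a),A_1(b)\}\ \le\ \frac{F_t(b)-F_t(a)}{b-a}\ \le\ \min\{A_0(b),A_1(a)\}.$$

The lower bound uses the equality case. The upper bound holds because $F(b)-F(a)=0$ whenever $F(b)=0$ or $F(a)=1$.

So $F_t$ is locally Lipschitz, with density $\min\{A_0,A_1\}$. This function is unimodal and bounded by $\max\{A_0(0),A_1(0)\}$. The argument applies to every ideal flow with mean $B$. All such flows are thus continuous in $x$, and Proposition 7 gives uniqueness at every level.

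For (a), the flow is measurable, being an almost sure limit of the flows $F^N$. Proposition 7 holds on half-lines, so two copies of $F_t$ that are conditionally independent given $B|_{(-\infty,t]}$ coincide. Hence $F_t$ is a measurable function of that path. The definition of an ideal flow is invariant under translations of space and time. This gives the stated form of $\nu_t$ and its stationarity.

For every $u$, the interval $[-u,0]$ is $u$-quiet with positive probability. If $\nu_0$ were deterministic, (5) would force it to be a point mass, contradicting (b).

For (c), let $p<3$ and choose $\alpha$ so that $\gamma>p$. Let $K$ be one plus the $\alpha$-Hölder seminorm of $B$ on $[-1,0]$. Lemma 6 gives $e_0(R)\le2(8K)^3R^{-\gamma}$. Since $\mathbb EK^3<\infty$, the expected $p$-th moment is finite.

For $p=3$, put $m_t(R)=\int_{|y|>R}|y|\,d\nu_t$. Let $R\ge1$ and $u=\delta R^{-4}$, where $0<\delta<1$. Let $E$ be the event that $|B|\le R$ on $[-u,0]$. On $E$, apply Lemma 4(c) with $2R$ in place of $R$. This yields

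$$\begin{aligned}|B(-u)|\le\|F_0-F_{-u}\|_1&\le4R\,\big(e_0(2R)+4Ru\big)+\int_{2R}^\infty\big(e_0(y)+e_{-u}(y)\big)\,dy\\&\le16R^2u+3m_0(R)+m_{-u}(R).\end{aligned}$$

Brownian scaling gives $\mathbb E[|B(-u)|;E]\ge c\sqrt u$. By stationarity,

$$4\,\mathbb Em_0(R)\ge(c\sqrt\delta-16\delta)R^{-2},$$

and the coefficient is positive for small $\delta$. Therefore

$$\mathbb E\int|y|^3\,d\nu_0=\int_0^\infty2R\,\mathbb Em_0(R)\,dR=\infty.$$

All higher expected moments are then infinite as well. ∎

## 6 Concluding remarks

With light-tailed steps of bounded density, erratic extremists drive a large society to an agreement far finer than their own changes of opinion. The same extremists move the centroid, and this motion stops the collapse at width $N^{-1/3}$. The remaining disagreement is a record of history: in the limit, the path of the average opinion determines the whole distribution of opinions.

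Several questions remain open. We have not computed the constant $\beta$ or an explicit law for $\nu_0$. For non-lattice steps without a bounded density, Theorem 1 gives no rate. When the steps take finitely many values, we expect the rate to depend on their arithmetic. Finally, Lemma 5 relies on the order of the real line, so our results do not cover the planar convex hull model suggested by Rabinovich and Bruckstein. It would be interesting to know whether most of that population also condenses into a region much smaller than one step.
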